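\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assumption}{Assumption (A)}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Critical NLS: unbounded undamped regions]{Stabilization of a quintic defocusing Schr\"odinger equation from outside a convex set: the one-third threshold for horns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article concerns the defocusing quintic Schr\"odinger equation in $\R^3$ with a mass term and the feedback $a(1-\Delta)^{-1}a\partial_tu$. The smooth coefficient $a\ge0$ vanishes on a convex set $\Omega$, possibly unbounded, and is bounded below by a positive constant outside the unit neighborhood of $\Omega$. We prove that every $H^1$ solution, whatever its size, loses all of its energy if $\int^\infty\rho(R)^{-3}dR=\infty$, where $\rho(R)$ is the inradius of $\Omega\cap B_R$. For the horns $\Omega=\{x_1>0,\ |x'|<x_1^\beta\}$, $0<\beta\le1$, this is sharp: the system is asymptotically stable if and only if $\beta\le1/3$. When $\beta>1/3$, there are open sets of small data that keep almost all of their energy forever. The proofs rely on a Carleman estimate along $\partial\Omega$ and on global spacetime bounds for the damped equation.
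\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Addressed issue}
We study the long-time behavior of the closed-loop system
\begin{equation}\label{sys}
\begin{cases}
i\partial_tu+\Delta u-u-|u|^4u=a(1-\Delta)^{-1}a\,\partial_tu,&(t,x)\in[0,\infty)\times\R^3,\\
u(0)=u_0\in H^1(\R^3),
\end{cases}
\end{equation}
whose nonlinearity is critical for the energy
\[
E(u)=\frac12\|u\|_{H^1}^2+\frac16\|u\|_{L^6}^6 .
\]
For the coefficients considered below, all solutions are global (see Appendix \ref{app}) and
\begin{equation}\label{energy}
E(u(t))+\int_0^t\|a\,\partial_tu\|_{H^{-1}}^2\,ds=E(u_0).
\end{equation}
Braz e Silva, Capistrano-Filho, Carvalho and Dos Santos Ferreira \cite{BCCD} considered \eqref{sys} with $a$ vanishing on a ball and equal to one outside a larger ball. They obtained exponential decay for data that are bounded in $H^1$ and small in $H^{-1}$. Here the ball is replaced by a convex set which may extend to infinity.

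\begin{assumption}
The set $\Omega\subsetneq\R^3$ is nonempty, open and convex. The function $a\ge0$ is smooth and bounded together with all of its derivatives. It vanishes in $\Omega$, and $a(x)\ge\eta>0$ whenever $\operatorname{dist}(x,\Omega)\ge1$.
\end{assumption}

\noindent\textbf{Problem:} How fast may $\Omega$ open at infinity if every solution of \eqref{sys} is to lose all of its energy?

\medskip
Geometric optics suggests that it is enough for $\Omega$ to have zero solid angle at infinity, since every free wave then leaves $\Omega$. This turns out to be false, even for a paraboloid. The damping reflects the waves that reach it at a grazing angle, and it can guide them to infinity.

\subsection{Literature review}
The feedback in \eqref{sys} was used by Dehman, G\'erard and Lebeau \cite{DGL} on compact surfaces and by Laurent \cite{La} on some compact three-manifolds, under geometric control and unique continuation assumptions. In unbounded domains, exponential decay is known in several situations where the damping is effective outside a compact set; see \cite{BC,BCCD}. For the undamped quintic equation, global existence and $L^{10}$ bounds are due to Colliander, Keel, Staffilani, Takaoka and Tao \cite{CKSTT}.

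The stabilization results just mentioned rest on observability inequalities. Green and Kleinhenz \cite{GK} recently gave a sufficient condition for Schr\"odinger observability in Euclidean space which is weaker than geometric control. As recalled there, however, the observation set has to be relatively dense. Observability therefore fails as soon as $\Omega$ contains arbitrarily large balls, which is the case of interest to us.

At the other extreme, a damping that decays fast enough at infinity lets waves scatter. This goes back to Mochizuki \cite{Mo} for the wave equation. Lafontaine and Shakarov \cite{LS} proved scattering for a cubic Schr\"odinger equation with compactly supported damping, using interaction Morawetz estimates. In our horns with $\beta<1$, by contrast, the damping is at full strength in almost every direction, and the surviving solutions are not free waves.

Finally, the reflection of slow waves by an absorber is a familiar effect. It produces the weakly damped modes computed by Nonnenmacher in the appendix of \cite{AL}. In optics, Marcatili and Schmeltzer \cite{MS} found that the attenuation in a straight hollow waveguide is proportional to the inverse cube of its radius. We are not aware of an earlier result that turns this law into a criterion for asymptotic stability, even for a linear equation.

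\subsection{Main results and heuristics}
Let $B_R=\{|x|<R\}$. For large $R$, let $\rho(R)$ be the radius of the largest ball contained in $\Omega\cap B_R$.

\begin{theorem}\label{T1}
Suppose that Assumption (A) holds and that
\begin{equation}\label{test}
\int^\infty\frac{dR}{\rho(R)^3}=\infty .
\end{equation}
Then, for every $u_0\in H^1(\R^3)$, the solution of \eqref{sys} satisfies $E(u(t))\to0$ as $t\to\infty$.
\end{theorem}

To state a converse, write $x=(x_1,x')\in\R\times\R^2$.

\begin{theorem}\label{T2}
Suppose that Assumption (A) holds with $\Omega=\{x_1>0,\ |x'|<b(x_1)\}$, where $b:(0,\infty)\to(0,\infty)$ is concave and satisfies one of the following conditions:
\begin{itemize}
\item[(i)] $b(s)=s^\beta$ with $0<\beta\le1$;
\item[(ii)] $b$ is $C^3$ on $[1,\infty)$, with $|b^{(k)}(s)|\le Cs^{-k}b(s)$ there for $k\le3$, and $\int_1^\infty s^{-2}b(s)^2\,ds<\infty$.
\end{itemize}
Then the energy of every solution of \eqref{sys} tends to zero if and only if $\int_1^\infty b(s)^{-3}ds=\infty$. If this integral converges, then for each $\varepsilon>0$ there is an open set $\mathcal U\subset H^1(\R^3)$, with $0$ in its closure, such that
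\begin{equation}\label{keep}
E(u(t))\ge(1-\varepsilon)E(u_0)\qquad\text{for all }u_0\in\mathcal U,\ t\ge0 .
\end{equation}
\end{theorem}

The exponent has a simple heuristic explanation. A wave filling a channel of width $b$ has transverse momentum of order $b^{-1}$. It meets the wall about $b^{-2}$ times per unit time, and each time it loses a fraction $b^{-1}$ of its mass. If it travels along the horn at unit speed, the total attenuation is $\int b^{-3}$.

A multiplier argument makes one half of this rigorous, but it only gives decay of the $L^2$ norm. The faster a wave is, the sooner it reaches the wide part of the horn. The energy could therefore survive by drifting to high frequencies under the critical nonlinearity. The next theorem excludes this. Here $u_N=P_Nu$, $N=1,2,4,\dots$, are the pieces of an inhomogeneous Littlewood--Paley decomposition.

\begin{theorem}\label{T3}
Under Assumption (A), every solution of \eqref{sys} satisfies
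\[
u\in L^{10}((0,\infty)\times\R^3)\qquad\text{and}\qquad\sum_NN^2\sup_{t\ge0}\|u_N(t)\|_{L^2}^2<\infty .
\]
\end{theorem}

Identity \eqref{energy} makes the feedback square integrable in time, whereas a direct perturbation of \cite{CKSTT} would require it to be integrable. We also have no dispersive estimate for the damped linear flow. We use instead bilinear estimates derived from Morawetz identities, following Planchon and Vega \cite{PV}, in a bootstrap of the kind used by Ifrim and Tataru \cite{IT}. The errors in these identities are local in space, so they only involve $u$ near $\supp a$. There a Carleman estimate controls $u$ by the dissipation. Large data are handled by showing that a solution cannot keep concentrating at arbitrarily late times.

\begin{remark}
Some comments are in order.
\begin{itemize}
\item[i.] For $b(s)=s^\beta$, the system is asymptotically stable exactly when $\beta\le1/3$. If $b(s)=s^{1/3}(\log s)^\alpha$ for large $s$, it is asymptotically stable exactly when $\alpha\le1/3$. These thresholds do not depend on the strength of $a$ or on its profile near $\partial\Omega$.
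\item[ii.] Theorem \ref{T1} also applies to cylinders and slabs, where geometric control fails. It needs no smallness of the data, but it gives no decay rate.
\item[iii.] We prove that \eqref{test} is necessary only for the horns of Theorem \ref{T2}. We do not claim this for all convex sets.
\end{itemize}
\end{remark}

\subsection{Structure of the work}
Section \ref{s2} shows that the dissipation controls the solution near the damping region. Section \ref{s3} contains the bilinear estimates. Theorems \ref{T3}, \ref{T1} and \ref{T2} are proved in Sections \ref{s4}, \ref{s5} and \ref{s6}, respectively. Appendix \ref{app} deals with the Cauchy problem.

\section{Observation near the damping region}\label{s2}

Assumption (A) is in force from now on. Implicit constants may depend on $a$ and $\Omega$, but never on the time interval. We write
\[
\Lambda=1-\Delta,\qquad L=i\partial_t-\Lambda,\qquad F(u)=|u|^4u,
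\]
together with $\la f,h\ra=\int f\bar h$ and $\la f,h\ra_1=\la\Lambda f,h\ra$. For a solution $u$ of \eqref{sys}, set $E_0=E(u_0)$ and $g=\Lambda^{-1}(a\partial_tu)$. By \eqref{sys} and \eqref{energy},
\begin{equation}\label{ug}
Lu=F(u)+ag,\qquad a\partial_tu=\Lambda g,\qquad\|u\|_{L^\infty H^1}^2+\|g\|_{L^2H^1}^2\lesssim E_0 .
\end{equation}
Multiplying the first equation by $a$ gives
\begin{equation}\label{aLu}
a\Lambda u=i\Lambda g-a^2g-aF(u).
\end{equation}
We denote by $d$ the signed distance to $\partial\Omega$, negative in $\Omega$, and put $d_-=\max(-d,0)$. We also fix a smooth probability density $\gamma$ supported in $B_1$.

\subsection{The Morawetz identity}
For a real function $\phi$, let $A_\phi=2\nabla\phi\cdot\nabla+\Delta\phi$.

\begin{lemma}\label{mor}
Let $U\in C(I;H^1(\R^n))$ solve $(i\partial_t+\Delta-\omega)U=H\in L^1(I;L^2)$, with $\omega\in\R$. If the derivatives of $\phi$ of orders one to four are bounded, then
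\[
\frac{d}{dt}\im\int\bar U\,\nabla\phi\cdot\nabla U=\int\Big(2\nabla^2\phi(\nabla U,\nabla\bar U)-\tfrac12\Delta^2\phi\,|U|^2\Big)+\re\la A_\phi U,H\ra .
\]
\end{lemma}

\begin{proof}
The quantity being differentiated is $\frac12\im\la A_\phi U,U\ra$, and $A_\phi$ is skew-symmetric. For smooth $U$ its derivative is $\im\la A_\phi U,\partial_tU\ra$, and we integrate by parts. The general case follows by mollification.
\end{proof}

\subsection{A Carleman estimate}

\begin{lemma}\label{layer}
There is $\lambda\ge1$ such that, with $m=(1+d_-)^{-\lambda-2}$,
\[
\|mv\|_{L^2L^2}\lesssim\|v\|_{L^\infty L^2}+\|Lv\|_{L^2L^2}+\|v\|_{L^2H^1(\{d>2\})}
\]
for every compact interval $I$ and every $v\in C(I;H^1)$ with $Lv\in L^2(I;L^2)$.
\end{lemma}

\begin{proof}
\noindent\textbf{Step 1. The weights.} If $h_\Omega$ is the support function of $\Omega$, then $d(x)=\sup_{|e|=1}(x\cdot e-h_\Omega(e))$. For $p\in\{\pm e_1,\pm e_2,\pm e_3\}$, let $d_p$ be the same supremum restricted to $e\cdot p\ge1/2$. We discard those $p$ for which $d_p\equiv-\infty$. Then $d=\max_pd_p$. Each $d_p$ is convex and $1$-Lipschitz, and $p\cdot\nabla d_p\ge1/2$ almost everywhere.

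We regularize $d_p$ as in Lieberman \cite{Li}. The function
\[
D(x,r)=2r+\int d_p(x+ry)\gamma(y)\,dy
\]
is convex in $(x,r)$. For $r>0$ it is smooth, its derivatives of order $k\ge1$ are $O(r^{1-k})$, and
\[
1\le\partial_rD\le3,\qquad\tfrac12\le|\nabla_xD|\le1 .
\]
On $\{d_p<8\}$, define $r(x)>0$ by $D(x,r(x))=8$. The function $r$ is concave, because the set $\{D\le8\}$ is convex. Implicit differentiation gives
\begin{equation}\label{r}
\tfrac13(8-d_p)\le r\le8-d_p,\qquad|\nabla r|\ge\tfrac16,\qquad|\nabla^kr|\lesssim_kr^{1-k}.
\end{equation}

\noindent\textbf{Step 2. The weighted inequality.} Let $v$ be supported in $\{r\ge1\}$ and have compact support in time. We claim that, for large $\lambda$,
\begin{equation}\label{carl}
\|r^{-\lambda-2}v\|_{L^2L^2}\le\|r^{-\lambda}Lv\|_{L^2L^2}.
\end{equation}
By mollification we may take $v\in H^\infty(\R^{1+3})$, supported in $\{r\ge1/2\}$. Put $\phi=-\lambda\log r$ and $z=e^\phi v$. Then $e^\phi Lv=(L+|\nabla\phi|^2)z-A_\phi z$. We keep only the cross term and use Lemma \ref{mor}, integrated in time:
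\begin{align*}
\|e^\phi Lv\|_{L^2L^2}^2&\ge-2\re\int\la(L+|\nabla\phi|^2)z,A_\phi z\ra\,dt\\
&=\iint4\nabla^2\phi(\nabla z,\nabla\bar z)+\big(4\nabla^2\phi(\nabla\phi,\nabla\phi)-\Delta^2\phi\big)|z|^2 .
\end{align*}
Since $r$ is concave, $\nabla^2\phi\ge\lambda r^{-2}\nabla r\otimes\nabla r$. By \eqref{r}, the last integral is at least $(4\cdot6^{-4}\lambda^3-C\lambda)\iint r^{-4}|z|^2$. This proves \eqref{carl}.

\noindent\textbf{Step 3. Conclusion.} The lemma is trivial if $|I|\le2$. Otherwise, let $\theta(t)$ be a cutoff supported in the interior of $I$, with $\|\theta'\|_{L^2}\lesssim1$, which equals one at distance at least $1$ from the endpoints. Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. We apply \eqref{carl} to $\theta\chi(r)v$.

By \eqref{r}, the coefficients of $[\Delta,\chi(r)]$ are bounded and supported in $\{d_p\ge2\}\subset\{d\ge2\}$. At points where $d=d_p\le2$, we have $\chi(r)=1$ and $m\lesssim r^{-\lambda-2}$. Summing over $p$ bounds $\theta mv$ on $\{d\le2\}$. The region $\{d>2\}$ and the two unit intervals at the ends of $I$ are controlled directly by the right-hand side.
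\end{proof}

\subsection{What the dissipation controls}
Define
\[
\|v\|_{\Ob}=\|av\|_{H^1}+\|mv\|_{L^2}.
\]
We have $m=1$ on $\supp a$, and $[\Lambda,a]v=v\Delta a-2\operatorname{div}(v\nabla a)$. Hence
\begin{equation}\label{O}
\|a\Lambda v\|_{H^{-1}}+\|a\nabla v\|_{L^2}+\|v\|_{H^1(\{d>1\})}\lesssim\|v\|_{\Ob}\lesssim\|a\Lambda v\|_{H^{-1}}+\|mv\|_{L^2}.
\end{equation}

\begin{proposition}\label{obs}
For every solution of \eqref{sys} and every compact interval $I\subset[0,\infty)$,
\[
\|u\|_{L^2(I;\Ob)}\lesssim\mathcal R:=E_0^{1/2}+\|F(u)\|_{L^2(I;L^2)} .
\]
\end{proposition}

\begin{proof}
We may assume that $|I|>2$. By \eqref{aLu}, $\|a\Lambda u\|_{L^2H^{-1}}\lesssim\mathcal R$. Let $v=\theta u$, with $\theta$ as above. By \eqref{ug},
\[
\|Lv\|_{L^2L^2}+\|a\partial_tv\|_{L^2H^{-1}}\lesssim\mathcal R .
\]
Take the Fourier transform in time. If $|\tau|\le1/2$, then $\tau+\Lambda\ge1/2$, so $\|\hat v(\tau)\|_{L^2}\le2\|\widehat{Lv}(\tau)\|_{L^2}$. If $|\tau|>1/2$, then $\|a\hat v(\tau)\|_{H^{-1}}\le2\|\widehat{a\partial_tv}(\tau)\|_{H^{-1}}$. It follows that $\|au\|_{L^2(I;H^{-1})}\lesssim\mathcal R$.

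Choose smooth cutoffs $\chi_1,\chi_2,\chi_3$ supported in $\{d>1\}$, with bounded derivatives, such that $\chi_1=1$ on $\{d\ge2\}$ and $\chi_{k+1}=1$ on $\supp\chi_k$. Commuting them with $\Lambda$ gives
\begin{align*}
\|\chi_1u\|_{H^1}&\lesssim\|\chi_1\Lambda u\|_{H^{-1}}+\|\chi_2u\|_{L^2},\\
\|\chi_2u\|_{L^2}&\lesssim\|\chi_2\Lambda u\|_{H^{-2}}+\|\chi_3u\|_{H^{-1}} .
\end{align*}
The functions $\chi_k/a$ are bounded together with their derivatives, so $\|u\|_{L^2H^1(\{d>2\})}\lesssim\mathcal R$. Lemma \ref{layer} now bounds $mu$, and \eqref{O} concludes the proof.
\end{proof}

\section{Bilinear estimates}\label{s3}

Let $k_N(x)=N^3\la Nx\ra^{-7}$, where $\la x\ra=(1+|x|^2)^{1/2}$. Note that $k_N*k_N\lesssim k_N$. The usual reproducing formulas give
\begin{equation}\label{rep}
|f_N|+N^{-1}|\nabla f_N|\lesssim k_N*|f_N|,\qquad N|f_N|\lesssim k_N*(|f|+|\nabla f|).
\end{equation}
For $N\ge2$ they also give $N|f_N|\lesssim k_N*|\nabla f_N|$. We measure concentration by
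\[
[f]=\sup_NN^{-1/2}\|f_N\|_{L^\infty}\lesssim\|f\|_{L^6},\qquad[v]_I=\sup_{t\in I}[v(t)] .
\]
In this section $I$ is a compact interval, and $v,w\in C(I;H^1)$ satisfy $Lv,Lw\in L^2(I;L^2)$. Set
\begin{gather*}
S_N(f,v)=N\int_I\!\int|f_N|\,(N|v_N|+|\nabla v_N|)\,dx\,dt,\\
c_N(v)^2=N^2\|v_N\|_{L^\infty L^2}^2+S_N(Lv,v),\qquad X_I(v)^2=\sum_Nc_N(v)^2,\\
Y_I(v,w)=\sum_NN\sup_{z\in\R^3}\big\||v|^2\,w_N(\cdot+z)\big\|_{L^2L^2}.
\end{gather*}
The quantity $X_I^2$ is subadditive in $I$. On unbounded intervals, $X$ and $Y$ are defined by monotone limits. The $L^2$ identity for $v_N$ and \eqref{rep} give, for any $t_0\in I$,
\begin{gather}
X_I(v)^2\lesssim\|v(t_0)\|_{H^1}^2+\sum_NS_N(Lv,v),\label{X}\\
\big\||v|^2(|w|+|\nabla w|)\big\|_{L^2L^2}\lesssim Y_I(v,w).\label{Y}
\end{gather}

\subsection{Interaction of two and three waves}
For free waves, the next lemma is Bourgain's bilinear estimate \cite{Bo}. Its proof uses the interaction Morawetz method of \cite{CKSTT0,PV}.

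\begin{lemma}\label{bil}
If $M\le N$ and $z\in\R^3$, then
\[
\|v_N\,w_M(\cdot+z)\|_{L^2L^2}\lesssim N^{-3/2}c_N(v)c_M(w).
\]
\end{lemma}

\begin{proof}
The quantities $c_N$ are translation invariant and homogeneous. So we may take $z=0$ and $c_N(v)=c_M(w)=1$. We apply Lemma \ref{mor} in $\R^6$ with
\[
U=v_N(x)w_M(y),\qquad\phi=M^{-1}\la M(x-y)\ra,
\]
and $H=(Lv)_N(x)w_M(y)+v_N(x)(Lw)_M(y)$. Here $|\nabla\phi|\lesssim1$, $|\Delta\phi|\lesssim M$, and
\begin{gather*}
-\Delta^2\phi=60\,k_M(x-y),\\
\nabla^2\phi(\nabla U,\nabla\bar U)\ge M^{-2}k_M(x-y)\,|(\nabla_x-\nabla_y)U|^2 .
\end{gather*}
The terms at the endpoints of $I$ are $O(N^{-1}M^{-2})$. Moreover,
\[
|A_\phi U|\lesssim|\nabla v_N(x)||w_M(y)|+|v_N(x)|\big(|\nabla w_M(y)|+M|w_M(y)|\big).
\]
Integrating separately in $x$ and in $y$, we obtain
\[
\int_I|\la A_\phi U,H\ra|\,dt\lesssim N^{-1}M^{-2}\big(S_N(Lv,v)+S_M(Lw,w)\big).
\]
Therefore
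\begin{equation}\label{two}
\iiint k_M(x-y)\big(|(\nabla_x-\nabla_y)U|^2+M^2|U|^2\big)\,dx\,dy\,dt\lesssim N^{-1}.
\end{equation}
By \eqref{rep} and the Cauchy--Schwarz inequality, $|w_M|^2+M^{-2}|\nabla w_M|^2\lesssim k_M*|w_M|^2$. Thus the second term in \eqref{two} controls $\iiint k_M|\nabla_yU|^2$, and consequently
\[
\|w_M\nabla v_N\|_{L^2L^2}^2\lesssim\iiint k_M(x-y)|\nabla_xU|^2\lesssim N^{-1}.
\]
This holds for all translates of $w$. If $N\ge2$, we conclude from $N|v_N|\lesssim k_N*|\nabla v_N|$. If $N=M=1$, the second term in \eqref{two} already gives the result.
\end{proof}

\begin{lemma}\label{tri}
We have $Y_I(v,w)\lesssim[v]_IX_I(v)X_I(w)$. Moreover, for every $K\ge1$,
\[
Y_I(v,w)\lesssim K^{-1/2}[v]_IX_I(v)X_I(w)+C_K[w]_IX_I(v)^2 .
\]
\end{lemma}

\begin{proof}
We use $|v|^2\le2\sum_{M'\le M}|v_{M'}||v_M|$. Placing $v_{M'}$ in $L^\infty$ and applying Lemma \ref{bil} to the other two factors, we get
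\[
N\|v_{M'}v_Mw_N(\cdot+z)\|_{L^2L^2}\lesssim\Big(\frac{M'}M\Big)^{\frac12}\min\Big(\frac MN,\frac NM\Big)^{\frac12}[v]_I\,c_M(v)c_N(w).
\]
Schur's test gives the first estimate. It also shows that the terms in which one of the two ratios is below $1/K$ contribute $O(K^{-1/2}[v]_IX_I(v)X_I(w))$. In the remaining terms the three frequencies are comparable. There we place $w_N$ in $L^\infty$, which gives the bound $C(N/M)^{3/2}[w]_Ic_M(v)c_{M'}(v)$, and we sum by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The source terms}

\begin{lemma}\label{src}
The following estimates hold on $I$:
\begin{align}
\sum_NS_N(ah,v)&\lesssim\|h\|_{L^2H^1}\|v\|_{L^2\Ob},\label{S1}\\
\sum_NS_N(F(v),v)&\lesssim\min\big\{Y_I(v,v)^2,\ \|v\|_{L^{10}L^{10}}^4\|v\|_{L^{10/3}W^{1,10/3}}^2\big\},\label{S2}\\
\|F(v)\|_{L^2L^2}&\lesssim\|v\|_{L^\infty L^6}^2\,Y_I(v,v).\label{S3}
\end{align}
\end{lemma}

\begin{proof}
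Let $Q_N$ denote $P_N$ or $N^{-1}\partial_jP_N$. For \eqref{S1}, it suffices to show that, at each time,
\begin{equation}\label{S1'}
\sum_NN^2\int|P_N(ah)|\,|Q_Nv|\lesssim\|h\|_{H^1}\|v\|_{\Ob}.
\end{equation}
Split $v=v'+v''$, where $v'=\mathbf 1_{\{d>-1\}}v$. If $y\in\supp a$ and $y'\in\supp v''$, then $|y-y'|\ge d_-(y')\ge1$. The kernels of $P_N$ and $Q_N$ decay rapidly, so the contribution of $v''$ is at most
\[
C\sum_NN^{-1}\iint\la y-y'\ra^{-4}|h(y)|\,|(mv)(y')|\,dy\,dy'\lesssim\|h\|_{L^2}\|mv\|_{L^2}.
\]
For $v'$ we use the commutator bound
\[
\sum_NN^{2s+2}\|[Q_N,a]f\|_{L^2}^2\lesssim\|f\|_{H^s}^2,\qquad s=0,1 .
\]
It follows by averaging over signs: the sums $\sum\pm N^{s+1}Q_N$ are uniformly of order $s+1$, so their commutators with $a$ are uniformly of order $s$. Now write $P_N(ah)=aP_Nh+[P_N,a]h$, and note that $aQ_Nv'=Q_N(av)-[Q_N,a]v'$. The contribution of $v'$ is then at most
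\[
\sum_NN^2\Big(\|P_Nh\|_{L^2}\big(\|Q_N(av)\|_{L^2}+\|[Q_N,a]v'\|_{L^2}\big)+\|[P_N,a]h\|_{L^2}\|Q_Nv'\|_{L^2}\Big).
\]
This is bounded by $C\|h\|_{H^1}(\|av\|_{H^1}+\|v'\|_{L^2})$, and \eqref{S1'} follows.

Next, \eqref{rep} gives
\[
S_N(F(v),v)\lesssim N\iint|v|^2(|v|+|\nabla v|)\cdot|v|^2(k_N*|v_N|).
\]
Together with \eqref{Y}, this proves the first bound in \eqref{S2}. The second follows from the square function estimates in $L^{10/7}$ and $L^{10/3}$ and from H\"older's inequality. Finally, \eqref{S3} follows from \eqref{Y} and the Gagliardo--Nirenberg inequality $\int|f|^{10/3}\lesssim\|\nabla f\|_{L^2}^2\|f\|_{L^2}^{4/3}$ with $f=|v|^3$.
\end{proof}

For solutions of \eqref{sys}, combining \eqref{X}, \eqref{S1} and \eqref{S2} with Proposition \ref{cauchy} yields
\begin{equation}\label{loc}
X_I(u)^2+\|F(u)\|_{L^2(I;L^2)}^2\le C(E_0)(1+|I|).
\end{equation}
When the solution does not concentrate, the length of $I$ plays no role.

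\begin{proposition}\label{quiet}
There is $c>0$ such that, if $u$ solves \eqref{sys} and $[u]_I\le\delta_0:=c(1+E_0)^{-3/2}$, then
\[
X_I(u)+\|F(u)\|_{L^2(I;L^2)}+\|u\|_{L^2(I;\Ob)}\lesssim E_0^{1/2}.
\]
In particular, this estimate holds on $[0,\infty)$ when $\|u_0\|_{H^1}$ is small.
\end{proposition}

\begin{proof}
Write $X=X_I(u)$ and $Y=Y_I(u,u)$. Proposition \ref{obs} and \eqref{S3} give
\[
\|F(u)\|_{L^2L^2}+\|u\|_{L^2\Ob}\lesssim E_0^{1/2}+E_0Y .
\]
By \eqref{X}, \eqref{S1}, \eqref{S2} and Lemma \ref{tri},
\[
X^2\lesssim E_0+E_0^{3/2}Y+Y^2,\qquad Y\lesssim\delta_0X^2 .
\]
The same holds on every subinterval of $I$. By \eqref{loc} and dominated convergence, $X$ depends continuously on the right endpoint, and $X^2\lesssim E_0$ when the interval is a point. If $c$ is small, a continuity argument gives $X^2\lesssim E_0$, and then $E_0Y\lesssim E_0^{1/2}$. The last assertion holds because $[u(t)]\lesssim E_0^{1/2}$.
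\end{proof}

\section{Global spacetime bounds: Proof of Theorem \ref{T3}}\label{s4}

\subsection{Test waves}
For $x_0\in\R^3$ and dyadic $N$, let $\varphi=N^{-1/2}\Lambda^{-1}P_N\delta_{x_0}$. Then
\begin{equation}\label{phi}
\la f,\varphi\ra_1=N^{-1/2}f_N(x_0),\qquad\|\varphi\|_{H^1}+N\|\varphi\|_{L^2}+N^2\|(x-x_0)\varphi\|_{L^2}\lesssim1 .
\end{equation}
We send $\varphi$ backward in time with a local damping. The next lemma shows that, for large $N$, this wave does not refocus.

\begin{lemma}\label{wave}
Let $w$ solve $Lw=ia^2w$ on $I=(-\infty,0]$ with $w(0)=\varphi$. Then, uniformly in $N$ and $x_0$,
\begin{gather*}
X_I(w)+\|w\|_{L^2\Ob}\lesssim1,\\
\|aw\|_{L^2L^2}+\|w\nabla a\|_{L^2L^2}+\sup_{t\le-1}[w(t)]\lesssim N^{-1/2}.
\end{gather*}
\end{lemma}

\begin{proof}
The function $w(t)$ stays in the Schwartz class, and
\begin{equation}\label{wid}
\frac12\frac d{dt}\|w\|_{L^2}^2=\|aw\|_{L^2}^2,\qquad\frac12\frac d{dt}\|w\|_{H^1}^2=\|aw\|_{H^1}^2-\|w\nabla a\|_{L^2}^2 .
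\end{equation}
The first identity gives $\|w\|_{L^\infty L^2}+\|aw\|_{L^2L^2}\lesssim N^{-1}$. We work on $[-T,0]$ and put $Z=\|aw\|_{L^2H^1}$. By Lemma \ref{layer}, $\|mw\|_{L^2L^2}\lesssim1+Z$. Since $a\ge0$ has bounded second derivatives, $|\nabla a|^2\lesssim a$. Hence
\[
\|w\nabla a\|_{L^2L^2}^2\lesssim\|aw\|_{L^2L^2}\|mw\|_{L^2L^2}\lesssim N^{-1}(1+Z).
\]
The second identity in \eqref{wid} now gives $Z^2\lesssim1+Z$. Thus $\|w\|_{L^2\Ob}\lesssim1$ and $\|w\nabla a\|_{L^2L^2}^2\lesssim N^{-1}$, uniformly in $T$. The bound on $X_I(w)$ follows from \eqref{X} and \eqref{S1} with $h=iaw$.

For the last estimate we use the pseudoconformal operator $\Gamma=x-x_0+2it\nabla$, as in \cite{GV}. We have $\partial_t(\Gamma w)=(a^2-i\Lambda)\Gamma w+4it\,aw\nabla a$, so
\[
\frac12\frac d{dt}\|\Gamma w\|_{L^2}^2\ge\|a\Gamma w\|_{L^2}^2-4|t|\,\|a\Gamma w\|_{L^2}\|w\nabla a\|_{L^2}\ge-4t^2\|w\nabla a\|_{L^2}^2 .
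\]
Therefore $\|\Gamma w(t)\|_{L^2}^2\lesssim N^{-4}+t^2N^{-1}$ for $t\le0$. Sobolev's inequality, applied to $e^{-i|x-x_0|^2/4t}w$, gives $\|w(t)\|_{L^6}\lesssim|t|^{-1}\|\Gamma w(t)\|_{L^2}$. This is $O(N^{-1/2})$ for $t\le-1$.
\end{proof}

\subsection{Proof of the bounds}
Since $\|F(u)\|_{L^2L^2}=\|u\|_{L^{10}L^{10}}^5$, Theorem \ref{T3} is contained in the next statement.

\begin{proposition}\label{global}
For every solution of \eqref{sys}, with $I=[0,\infty)$,
\[
X_I(u)+Y_I(u,u)+\|F(u)\|_{L^2L^2}+\|u\|_{L^2\Ob}<\infty .
\]
\end{proposition}

\begin{proof}
Fix $\delta\in(0,\delta_0]$, small in terms of $E_0$ as required in Step 3. By \eqref{loc}, Proposition \ref{quiet} and Lemma \ref{tri}, it suffices to show that $[u(t)]<\delta$ for all large $t$. Suppose that this is false. In this proof, $C$ and $c$ may depend on $E_0$ and $\delta$.

\smallskip
\noindent\textbf{Step 1. Extraction of times and cores of concentration.} Proposition \ref{cauchy} and Bernstein's inequality give $|\nabla u_N|\le CN^{3/2}$ and $|\partial_tu_N|\le CN^{5/2}$. Hence, if $t\ge1$ and $|u_N(t,x)|\ge\frac\delta2N^{1/2}$, then
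\begin{equation}\label{pers}
|u_N|\ge\tfrac\delta4N^{1/2}\quad\text{on }[t-cN^{-2},t]\times B(x,cN^{-1}),
\end{equation}
with $c\le1$. In particular, there is $c_1>0$ such that $[u(t)]\ge\delta$ implies $\|u\|_{L^{10}([t-1,t]\times\R^3)}\ge c_1$.

For each fixed $\ell$, $\|ag\|_{L^1([T,T+\ell];H^1)}\to0$ as $T\to\infty$. By \eqref{pert}, for large $T$ the $L^{10}$ norm of $u$ on $[T,T+\ell]$ is therefore bounded independently of $\ell$. If $\ell$ is large, some subinterval of length two carries an $L^{10}$ norm below $c_1$, and $[u(t)]<\delta$ on its second half. We fix such an $\ell$.

Take $t_0$ large. Given $t_{k-1}$, choose $[s_k-1,s_k]\subset[t_{k-1},t_{k-1}+\ell]$ on which $[u(t)]<\delta$. Let $t_k$ be the first time after $s_k$ at which the continuous function $[u(t)]$ equals $\delta$. Then $t_k\ge t_{k-1}+1$, and $[u(t)]\le\delta$ on $[s_k-1,t_k]\supset[t_k-1,t_k]$. By \eqref{loc} and Propositions \ref{quiet} and \ref{obs},
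\begin{equation}\label{block}
X_I(u)^2+\|F(u)\|_{L^2(I;L^2)}^2+\|u\|_{L^2(I;\Ob)}^2\le Cn\qquad\text{for }I=[t_p,t_{p+n}].
\end{equation}
For $k\ge1$, choose $N_k$ and $x_k$ with $|u_{N_k}(t_k,x_k)|\ge\frac\delta2N_k^{1/2}$.

\smallskip
\noindent\textbf{Step 2. Most of the frequencies $N_k$ are large.} Apply Lemma \ref{mor} to $U=u(x)u(y)$ and $\phi=\la x-y\ra$. The part $(|u(x)|^4+|u(y)|^4)U$ of $H$ contributes
\[
\frac43\iint\Delta_x\phi\,|u(x)|^6|u(y)|^2\,dx\,dy\ge0 .
\]
The part coming from $ag$ contributes $O(E_0\|g\|_{L^2}\|u\|_{\Ob})$. By \eqref{block},
\[
\int_{t_0}^{t_n}\!\!\int(k_1*|u|^2)^2\lesssim\int_{t_0}^{t_n}\!\!\iint k_1(x-y)|u(x)|^2|u(y)|^2\le Cn^{1/2}.
\]
Fix $N_*$. We have $|u_N|^2\le C_N\,k_1*|u|^2$. So, by \eqref{pers}, each interval $[t_k-1,t_k]$ with $k\le n$ and $N_k\le N_*$ contributes at least $c(N_*)>0$ to the left-hand side. These intervals do not overlap, and thus $\{k:N_k\le N_*\}$ has density zero.

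Now fix an integer $J$. It follows that there is a sequence of indices $p\to\infty$ along which $\min_{p<k\le p+J}N_k\to\infty$. Below, $o(1)$ refers to this sequence.

\smallskip
\noindent\textbf{Step 3. Tracking the concentrations backward.} For $p<k\le p+J$, let $w_k$ be the wave of Lemma \ref{wave} associated with $(N_k,x_k)$, translated in time so that it ends at $t_k$. We multiply it by a constant of modulus one so that $\la u(t_k),w_k(t_k)\ra_1\ge\delta/2$. On $[t_p,t_k]$,
\[
\frac d{dt}\la u,w_k\ra_1=-i\la F(u),w_k\ra_1-i\la g,a\Lambda w_k\ra+\la a\Lambda u,aw_k\ra .
\]
By \eqref{O} and \eqref{aLu}, the time integrals of the last two terms are bounded by a multiple of
\[
\|g\|_{L^2([t_p,\infty);H^1)}\|w_k\|_{L^2\Ob}+\|F(u)\|_{L^2([t_p,t_k];L^2)}\|aw_k\|_{L^2L^2}=o(1).
\]
By \eqref{Y}, the integral of the first term over an interval $I$ is $O(Y_I(u,u)Y_I(u,w_k))$. We consider two intervals.

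On $I=[t_p,t_k-1]$, both $X_I(u)$ and $X_I(w_k)$ are bounded independently of $p$, while $[w_k]_I=o(1)$. Letting $p\to\infty$ and then $K\to\infty$ in Lemma \ref{tri}, we see that this interval contributes $o(1)$.

On $I=[t_k-1,t_k]$, Proposition \ref{quiet} and Lemma \ref{tri} bound the contribution by $C_*\delta^2E_0^{3/2}$, where $C_*$ depends only on $a$ and $\Omega$. We choose $\delta$ so that this is at most $\delta/4$. Altogether,
\begin{equation}\label{corr}
\re\la u(t_p),w_k(t_p)\ra_1\ge\frac\delta4-o(1).
\end{equation}

\smallskip
\noindent\textbf{Step 4. Almost orthogonality.} For $p<j\le p+J$ and $t\le t_j$, let $W_j=\sum_{k=j}^{p+J}w_k$, and let $W_{p+J+1}=0$. Each $W_j$ satisfies \eqref{wid}, so Lemma \ref{wave} gives
\[
\|W_j(t_{j-1})\|_{H^1}^2\le\|W_j(t_j)\|_{H^1}^2+o(1).
\]
For $k>j$, \eqref{phi} and Lemma \ref{wave} give $|\la w_k(t_j),w_j(t_j)\ra_1|\le[w_k(t_j)]=o(1)$. Hence
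\[
\|W_j(t_j)\|_{H^1}^2\le\|W_{j+1}(t_j)\|_{H^1}^2+C+o(1).
\]
By induction, $\|W_{p+1}(t_p)\|_{H^1}^2\le CJ+o(1)$. Summing \eqref{corr} over $k$, we obtain $J\delta/4\le CJ^{1/2}$, with $C$ independent of $J$. This is a contradiction when $J$ is large.
\end{proof}

\section{Asymptotic stabilizability: Proof of Theorem \ref{T1}}\label{s5}

Let $u$ be a solution. In this section constants may depend on $u$. For every $N_0$,
\[
\|u(t)\|_{H^1}^2\lesssim N_0^2\|u(t)\|_{L^2}^2+\sum_{N>N_0}N^2\sup_{s\ge0}\|u_N(s)\|_{L^2}^2 .
\]
By Theorem \ref{T3}, it is therefore enough to prove that $\|u(t)\|_{L^2}\to0$. Proposition \ref{global}, \eqref{Y} and \eqref{O} show that
\[
\mu(t):=\|u(t)\|_{\Ob}^2+\int|Lu|\,(|u|+|\nabla u|)\,dx
\]
is integrable on $(0,\infty)$. In particular, $\|u(t)\|_{L^2}^2$ has a limit $M_\infty$. We assume that $M_\infty>0$ and show that \eqref{test} fails.

\smallskip
\noindent\textbf{Step 1. The mass travels at finite speed.} Let $\zeta\in C_c^\infty(B_1;[0,1])$ equal one near the origin, and let $\zeta_R=\zeta(\cdot/R)$. Then
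\[
\Big|\frac d{dt}\|\zeta_Ru\|_{L^2}^2\Big|\le\frac CR+2\mu(t).
\]
Choose $T$ so that $\int_T^\infty\mu$ is small, and then choose $\kappa>0$ small. For all large $R$ we get $\|\zeta_Ru(t)\|_{L^2}^2\ge M_\infty/2$ on $[T,\kappa R]$. Fix a nonzero $\theta\in C_c^\infty((\kappa/2,\kappa))$ and put $v=\theta(t/R)\zeta_Ru$. Then
\begin{equation}\label{v}
\|v\|_{L^2L^2}^2\gtrsim R,\qquad Lv=\theta(t/R)\zeta_RLu+f,\qquad\|f\|_{L^2L^2}^2\lesssim R^{-1}.
\end{equation}
We write $\mu_R=\int_{\kappa R/2}^{\kappa R}\mu\,dt$.

\smallskip
\noindent\textbf{Step 2. A transverse multiplier.} By John's ellipsoid theorem, the convex set $\Omega\cap B_{2R}$ lies in a slab $\{|y|\le3\rho(2R)\}$, where $y=x\cdot e-y_0$ and $|e|=1$. Put $\ell=3\rho(2R)+2$. Every point of $B_R$ with $|y|>\ell-1$ satisfies $d>1$. So, by \eqref{O},
\begin{equation}\label{out}
\iint_{\{|y|>\ell-1\}}\big(|v|^2+|\nabla v|^2\big)\lesssim\mu_R .
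\end{equation}
Choose an even convex function $\phi(y)$ with $\phi''=1/\ell$ for $|y|\le\ell$ and $\phi''=0$ for $|y|\ge\ell+1$, such that $\phi''\le1/\ell$ and $|\phi''''|\lesssim1$. Then $|\phi'|\le2$. Lemma \ref{mor}, together with \eqref{v} and \eqref{out}, gives
\[
\ell^{-1}\|\partial_yv\|_{L^2L^2}^2\lesssim\mu_R+R^{-1/2}\big(\|\partial_yv\|_{L^2L^2}+\ell^{-1}\|v\|_{L^2L^2}\big).
\]
Poincar\'e's inequality in $y$ and \eqref{out} give $\|v\|_{L^2L^2}^2\lesssim\ell^2\|\partial_yv\|_{L^2L^2}^2+\ell\mu_R$. Hence the quantity
\[
Z=\ell^{-1}\|\partial_yv\|_{L^2L^2}^2+\ell^{-3}\|v\|_{L^2L^2}^2
\]
satisfies $Z\lesssim\mu_R+(\ell Z/R)^{1/2}$. Using \eqref{v} again, we conclude that
\[
\frac R{\ell^3}\lesssim Z\lesssim\mu_R+\frac\ell R .
\]

\smallskip
\noindent\textbf{Step 3. Summation.} If $\ell\le R^{1/2}$, then $\ell/R\le R^{-1/2}$. If $\ell>R^{1/2}$, then $R/\ell^3\le R^{-1/2}$. In both cases,
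\[
\frac R{(3\rho(2R)+2)^3}\lesssim\mu_R+R^{-1/2}.
\]
The right-hand side is summable over dyadic $R$. Since $\rho$ is positive and nondecreasing, the integral in \eqref{test} converges. This proves Theorem \ref{T1}.\qed

\section{Guided waves: Proof of Theorem \ref{T2}}\label{s6}

A positive concave function on $(0,\infty)$ is nondecreasing, so $\rho(R)\le b(R)$. If $\int_1^\infty b^{-3}=\infty$, Theorem \ref{T1} therefore applies. It remains to prove \eqref{keep} when this integral converges.

\subsection{A criterion for survival}
We call $W$ an \emph{$\varepsilon$-guided wave} if it is a bounded continuous map from $[1,\infty)$ to $H_0^1(\Omega)$ with the following two properties. First, its extension by zero satisfies
\[
(i\partial_t+\Delta)W=h+q\,dS,\qquad h\in L^1L^2\cap L^2L^2,\quad q\in L^2([1,\infty)\times\partial\Omega),
\]
where $dS$ is the surface measure on $\partial\Omega$. Second,
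\begin{equation}\label{mono}
\limsup_{t\to\infty}\Big(\big|\|W(t)\|_{L^2}-1\big|+\|(\nabla-ie_1)W(t)\|_{L^2}\Big)\le\varepsilon .
\end{equation}
In the constructions below, $q=-\partial_\nu W$, where $\nu$ is the outward normal.

\begin{proposition}\label{surv}
If an $\varepsilon$-guided wave exists for every $\varepsilon>0$, then the last assertion of Theorem \ref{T2} holds.
\end{proposition}

\begin{proof}
Let $\varepsilon$ be small. Put $\gamma_\varepsilon=\varepsilon^{-3}\gamma(\cdot/\varepsilon)$ and $\psi=e^{-it}\gamma_\varepsilon*W$. By \eqref{mono} and Plancherel's theorem, for large $t$,
\begin{equation}\label{norms}
\|\psi(t)\|_{H^s}=2^{s/2}+O(\varepsilon),\qquad s=-1,0,1 .
\end{equation}
We have $L\psi=h_1+h_2$, where $h_1\in L^1L^2\cap L^2L^2$ and $h_2=e^{-it}\gamma_\varepsilon*(q\,dS)$. A convex surface has uniformly bounded area in unit balls, so $h_2\in L^2L^2$ by Schur's test. Moreover, $h_2$ is supported in $\{|d|\le1\}$, and $\psi=0$ on $\{d>2\}$. Lemma \ref{layer} then gives $m\psi\in L^2L^2$, and hence $a\psi\in L^2L^2$.

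Let $u$ be a solution for which $\varsigma=\|u_0\|_{H^1}$ is small. Bernstein's inequality, Lemma \ref{bil} and Proposition \ref{quiet} give, on $[0,\infty)$,
\[
\|u\|_{L^4L^6}\lesssim\sum_NN^{1/4}\|u_N\|_{L^4L^4}\lesssim\sum_NN^{-1/2}c_N(u)\lesssim\varsigma .
\]
Thus $\|F(u)\|_{L^1L^{6/5}}\lesssim\varsigma^5$. We also have $\|u\|_{L^\infty L^2}+\|g\|_{L^2L^2}+\|mu\|_{L^2L^2}\lesssim\varsigma$. With $\psi,h_1,h_2$ evaluated at time $T+t$,
\[
\frac d{dt}\la u(t),\psi\ra=-i\la F(u),\psi\ra-i\la g,a\psi\ra+i\la u,h_1+h_2\ra .
\]
The norms of $a\psi$, $h_1$ and $h_2$ on $[T,\infty)$ tend to zero as $T\to\infty$. We can therefore fix $T$, and then $\varsigma_0\in(0,\varepsilon)$, such that
\[
|\la u(t),\psi(T+t)\ra-\la u_0,\psi(T)\ra|\le\varepsilon\varsigma\qquad\text{for }t\ge0,\ \varsigma<\varsigma_0 .
\]
Let
\[
\mathcal U=\big\{u_0:\ \|u_0\|_{H^1}<\varsigma_0,\ \ |\la u_0,\psi(T)\ra|>(2^{-1/2}-C_1\varepsilon)\|u_0\|_{H^1}\big\}.
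\]
This set is open. By \eqref{norms}, it contains all small nonzero multiples of $\psi(T)$ if $C_1$ is a large absolute constant. For $u_0\in\mathcal U$, \eqref{norms} with $s=-1$ gives $\|u(t)\|_{H^1}\ge(1-C\varepsilon)\|u_0\|_{H^1}$ for all $t\ge0$. Since $E(u_0)=\frac12\varsigma^2+O(\varsigma^6)$, we obtain \eqref{keep} with $C\varepsilon$ in place of $\varepsilon$, where $C$ is absolute.
\end{proof}

\subsection{Power horns}
Let $b(s)=s^\beta$ with $1/3<\beta\le1$. Since $\Omega$ contains arbitrarily large balls, there is $w_0\in C_c^\infty(\Omega)$ with $\|w_0\|_{L^2}=1$ and $\|(\nabla-ie_1)w_0\|_{L^2}\le\varepsilon$. Let $w$ solve $i\partial_tw+\Delta w=0$ in $\Omega$, with Dirichlet boundary condition and $w(0)=w_0$. In this subsection $\|\cdot\|$ is the norm of $L^2(\Omega)$.

By elliptic regularity in convex domains \cite[Chapter 3]{Gr} and the usual propagation of moments, the product of $w$ with any polynomial is a smooth function of $t$ with values in $H^2\cap H_0^1(\Omega)$. For a polynomial $\phi$ of degree at most two, put $\mathcal M_\phi=\im\int\bar w\,\nabla\phi\cdot\nabla w$. Rellich's identity reads
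\begin{equation}\label{rel}
\mathcal M_\phi'=2\int_\Omega\nabla^2\phi(\nabla w,\nabla\bar w)-\int_{\partial\Omega}\partial_\nu\phi\,|\partial_\nu w|^2dS,\qquad\nu=\frac{(-b',\,x'/|x'|)}{\sqrt{1+b'^2}} .
\end{equation}
We use it with three choices of $\phi$.

\smallskip
\noindent\textbf{Step 1. The axial momentum.} For $\phi=x_1$, \eqref{rel} shows that $\mathcal M_\phi$ is nondecreasing. The norms $\|w\|$ and $\|\nabla w\|$ are conserved, so
\begin{equation}\label{mom}
\|(\nabla-ie_1)w(t)\|^2=\|\nabla w\|^2-2\mathcal M_\phi+1\le\varepsilon^2\qquad\text{for }t\ge0 .
\end{equation}
If $\beta=1$, then $\partial_\nu\phi=-2^{-1/2}$. As $\mathcal M_\phi$ is bounded, $\partial_\nu w\in L^2([0,\infty)\times\partial\Omega)$, and $w$ itself is an $\varepsilon$-guided wave. From now on $\beta<1$. Because $\beta>1/3$, we can fix $\sigma$ with
\begin{equation}\label{sigma}
\max(\beta,1-\beta)<\sigma<\frac{1+\beta}2 .
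\end{equation}

\smallskip
\noindent\textbf{Step 2. The transverse energy.} Take $\phi=\frac12(x_1^2+\beta|x'|^2)$. Its gradient generates dilations that preserve $\Omega$, so $\partial_\nu\phi=0$. Let $\nabla'$ be the gradient in $x'$, and define
\begin{align*}
V(t)&=2\int\phi|w|^2-4t\mathcal M_\phi+4t^2\|\nabla w\|^2\\
&=\|(x_1+2it\partial_1)w\|^2+\|(\beta x'+2it\nabla')w\|^2+\beta(1-\beta)\|x'w\|^2 .
\end{align*}
Since $\frac d{dt}\int\phi|w|^2=2\mathcal M_\phi$, identity \eqref{rel} gives
\[
V'=8(1-\beta)\,t\,\|\nabla'w\|^2 .
\]
For $t\ge1$ we have $\|x_1w\|\lesssim t$, and therefore $\|x'w\|\le\|x_1^\beta w\|\le\|x_1w\|^\beta\lesssim t^\beta$. It follows that $2t\|\nabla'w\|\le V^{1/2}+Ct^\beta$, and so
\[
V'\le\frac{2(1-\beta)}t\big(V^{1/2}+Ct^\beta\big)^2\le\frac{2\sigma}tV+C't^{2\beta-1}.
\]
By Gronwall's lemma, $V\lesssim t^{2\sigma}$. Thus, for $t\ge1$,
\begin{equation}\label{trans}
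\|(x_1+2it\partial_1)w\|\lesssim t^\sigma,\qquad\|\nabla'w\|\lesssim t^{\sigma-1}.
\end{equation}

\smallskip
\noindent\textbf{Step 3. The boundary flux.} Take $\phi=\frac12|x'|^2$. Then $\partial_\nu\phi\ge0$, and $\partial_\nu\phi\gtrsim x_1^\beta$ for $x_1\ge1$. Also $|\mathcal M_\phi|\lesssim t^{\beta+\sigma-1}\le t^{2\sigma-1}$. Integrating \eqref{rel} and using \eqref{trans}, we find
\begin{equation}\label{flux}
\int_T^{2T}\!\!\int_{\partial\Omega\cap\{x_1\ge t\}}|\partial_\nu w|^2\,dS\,dt\lesssim T^{2\sigma-1-\beta},\qquad T\ge1 .
\end{equation}
By \eqref{sigma}, this is summable over dyadic $T$.

\smallskip
\noindent\textbf{Step 4. The guided wave.} Let $W=\chi(x_1/t)w$, where $0\le\chi\le1$ is smooth, vanishes on $(-\infty,1]$ and equals one on $[3/2,\infty)$. By \eqref{flux}, $q=-\chi\,\partial_\nu w$ is square integrable. In $\Omega$,
\[
h=t^{-2}\big(\chi''w-i\chi'\,(x_1+2it\partial_1)w\big).
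\]
Hence $\|h(t)\|\lesssim t^{\sigma-2}$, which is bounded and integrable. Finally, \eqref{mom} and \eqref{trans} give $\|(x_1-2t)w\|\le2\varepsilon t+o(t)$. Since $|x_1-2t|\ge t/2$ on the support of $1-\chi(x_1/t)$, we get $\|W-w\|\le4\varepsilon+o(1)$. Together with \eqref{mom}, this shows that $W$ is a $5\varepsilon$-guided wave.

\subsection{Slowly opening horns}
Assume condition (ii) and $\int_1^\infty b^{-3}<\infty$. Then $b(t)\to\infty$, and $b(t)^2/t\le\int_t^\infty s^{-2}b^2\,ds$ is bounded. We use the classical ansatz for a particle between moving walls \cite{DR}.

Let $(\lambda_1,\Phi)$ be the first Dirichlet eigenpair of the unit disc, with $\|\Phi\|_{L^2}=1$. For $\varepsilon<1$, take $\chi\in C_c^\infty((2-\varepsilon,2+\varepsilon))$ with $\|\chi\|_{L^2}=1$. For $t\ge1$ and $\xi\in\supp\chi$, set $r=b(\xi t)$ and
\begin{gather*}
\Theta(t,\xi,x')=\frac{\partial_tr}{4r}|x'|^2-\lambda_1\int_1^t\frac{d\tau}{b(\xi\tau)^2},\qquad A(t,\xi,x')=\frac{\chi(\xi)}r\,\Phi\Big(\frac{x'}r\Big)e^{i\Theta},\\
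W(t,x)=t^{-1/2}e^{ix_1^2/4t}A(t,x_1/t,x'),\qquad x\in\Omega .
\end{gather*}
Then $W(t)\in H_0^1(\Omega)$ and $\|W(t)\|_{L^2}=1$. A direct computation in $\Omega$ gives
\[
h=t^{-1/2}e^{ix_1^2/4t}\Big(t^{-2}\partial_\xi^2A-\frac{\partial_t^2r}{4r}|x'|^2A\Big).
\]
Put $G(t)=1+\int_1^tb^{-2}$. By concavity, $b(t)\le r\le3b(t)$. The hypotheses on $b$ give $|\partial_\xi^kr|\lesssim r$ and $|\partial_\xi^k\Theta|\lesssim G$ for $k=1,2$ and $|x'|\le r$. With constants depending on $\chi$, we obtain
\begin{gather*}
\|h(t)\|_{L^2}\lesssim\frac{b(t)^2+G(t)^2}{t^2},\qquad\int_{\partial\Omega}|\partial_\nu W|^2dS\lesssim\frac1{b(t)^3},\\
\|(\nabla-ie_1)W\|_{L^2}\le\frac\varepsilon2+C\Big(\frac{G(t)+b(t)}t+\frac1{b(t)}\Big).
\end{gather*}
By Hardy's inequality, $\int_1^\infty t^{-2}G^2\,dt\lesssim1+\int_1^\infty b^{-4}<\infty$. Also, $G(t)+b(t)=o(t)$. Hence $W$ is an $\varepsilon$-guided wave.

Proposition \ref{surv} thus applies in both cases, and Theorem \ref{T2} is proved.\qed

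\appendix
\section{The Cauchy problem}\label{app}

By a solution of \eqref{sys} we mean a function $u\in C_tH^1$ which satisfies the equation in $H^{-1}$ and belongs, locally in time, to $L^{10}L^{10}\cap L^{10/3}W^{1,10/3}$. We use two published results on the undamped equation $i\partial_tv+\Delta v=F(v)$.
\begin{itemize}
\item[(a)] \cite[Theorem 1.1]{CKSTT}. For $v(0)\in\dot H^1$, the solution is global and $\|v\|_{L^{10}(\R\times\R^3)}\le C_0(\|v(0)\|_{\dot H^1})$, with $C_0$ nondecreasing.
\item[(b)] \cite[Theorem 3.8]{KV}. For each $K$ there is $\varepsilon(K)>0$ with the following property. Suppose that $i\partial_t\tilde v+\Delta\tilde v=F(\tilde v)+f$ on a compact interval, with $\|\tilde v\|_{L^\infty\dot H^1}+\|\tilde v\|_{L^{10}L^{10}}\le K$ and $\|\nabla f\|_{L^1L^2}\le\varepsilon(K)$. Then the exact solution $v$ with the same initial value satisfies $\|v-\tilde v\|_{L^{10}L^{10}}\le1$.
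\end{itemize}

\begin{proposition}\label{cauchy}
For every $u_0\in H^1(\R^3)$, system \eqref{sys} has a unique solution on $[0,\infty)$. It satisfies \eqref{energy} and $\|g(t)\|_{H^1}+\|\partial_tu(t)\|_{H^{-1}}\le C(E_0)$. Moreover, there is $\varepsilon_0(E_0)>0$ such that, on any compact interval,
\begin{equation}\label{pert}
\|ag\|_{L^1H^1}\le\varepsilon_0\quad\Longrightarrow\quad\|u\|_{L^{10}L^{10}}+\|u\|_{L^{10/3}W^{1,10/3}}\le C(E_0).
\end{equation}
\end{proposition}

\begin{proof}
By the Lax--Milgram lemma, $i\Lambda-a^2$ is an isomorphism from $H^1$ to $H^{-1}$. In view of \eqref{aLu}, system \eqref{sys} is equivalent to
\[
Lu=F(u)+a\,\mathcal G(u),\qquad\mathcal G(u)=(i\Lambda-a^2)^{-1}\big(a\Lambda u+aF(u)\big),
\]
and $g=\mathcal G(u)$. By Sobolev's inequality, $\mathcal G:H^1\to H^1$ is Lipschitz on bounded sets. The contraction argument of Cazenave and Weissler \cite{CW}, with the additional term placed in $L^1H^1$, therefore gives a unique maximal solution.

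To obtain \eqref{energy}, differentiate $E(P_{\le N}u)$ and let $N\to\infty$. The passage to the limit is justified because, locally in time, $F(u)\in L^{10/7}W^{1,10/7}\cap L^2L^2$. The result is
\[
\frac d{dt}E(u)=\re\la\Lambda u+F(u),-iag\ra=\re\la(i\Lambda-a^2)g,-ig\ra=-\|g\|_{H^1}^2 .
\]
Hence $u$ and $g=\mathcal G(u)$ are bounded in $H^1$, and $\partial_tu$ is bounded in $H^{-1}$.

Next we apply (a) and (b) to $\tilde v=e^{it}u$, with $C_0=C_0(\sqrt{2E_0})$. If $\varepsilon_0$ is small, a bound $C_0+2$ for the $L^{10}$ norm on a subinterval improves to $C_0+1$. By continuity, the latter bound holds on the whole interval. Strichartz estimates, on subintervals where the $L^{10}$ norm is small, complete the proof of \eqref{pert}.

Since $g$ is bounded in $H^1$, \eqref{pert} applies on all intervals of some fixed length depending on $E_0$. If the maximal time were finite, Duhamel's formula would then give a limit of $u$ in $H^1$ at that time, and the solution could be continued.
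\end{proof}

\end{document}
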